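\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rtwo}{R_{\leftrightarrow}}
\newcommand{\Rsc}{\widetilde{R}_{\leftrightarrow}}
\allowdisplaybreaks

\begin{document}

\title{Two-Way Communication Removes the Logarithmic Loss in
Randomness Distillation from Noisy Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties who share a pure state $\psi$ can distill shared randomness at a net
rate equal to its entanglement entropy $E(\psi)$. When $\psi$ is replaced by
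another state with probability $p$, one-way protocols can lose an amount of order
$p\log(1/p)$, just as for classical sources. We prove that two-way communication
removes the logarithm. For every pure state $\psi$, every state $\sigma$, every
$p$, and all finite dimensions, the LOCC-assisted distillable randomness of
$(1-p)\psi+p\sigma$ is at least $(1-p)E(\psi)-35p$. Together with a strong converse
bound, this shows that the rate for a $d\times d$ isotropic state with $p\le1/2$ is
$(1-p)\log d-\Theta(p)$, with constants independent of $d$. In this range the rate
lies below the semi-definite bound of Lami, Regula, Wang, and Wilde by an amount of
order exactly $p$, and for qubits the loss is between $1.19p$ and $2.65p$. The same
estimates hold for the classical capacity of the depolarizing channel assisted by
two-way communication that is independent of the message.
\end{abstract}

\section{Introduction}

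The distillable randomness of a bipartite state counts the shared random bits that
two parties can obtain per copy, in excess of the bits that they exchange. It equals
the mutual information for a classical source~\cite{AC98} and the entanglement
entropy for a pure state~\cite{DW04}. Devetak and Winter~\cite{DW04} characterized
the rate $R_{\to}$ for communication in one direction. Lami, Regula, Wang, and
Wilde~\cite{LRWW} introduced the rate $\Rtwo$ for general local operations and
classical communication (LOCC), and they bounded it by semi-definite programming.

Their test case was the isotropic state
\begin{equation}
\rho_{d,p}\coloneqq(1-p)\Phi+p\,I/d^{2},
\end{equation}
where $\Phi$ is maximally entangled of Schmidt rank $d$. Let
$q\coloneqq p(1-d^{-2})$ be its infidelity. By~\cite{DW04} and King's additivity
theorem~\cite{King03}, the one-way rate is
\begin{equation}
R_{\to}(\rho_{d,p})=\log d-H\!\left(1-p+\tfrac pd,\tfrac pd,\ldots,\tfrac pd\right).
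\label{eq:oneway}
\end{equation}
When the state is entangled, the semi-definite bound of~\cite{LRWW} evaluates to
\begin{equation}
U_{d,p}\coloneqq\log d-q\log(d+1).
\label{eq:U}
\end{equation}
Closing the gap between these curves was posed as an open problem in~\cite{LRWW}.
The same two curves arose earlier in the study of localizable
information~\cite{SHH05}.

The curves disagree even about the order of the loss. For fixed $d$ and small $p$,
the rate~\eqref{eq:oneway} is $\log d-(1-1/d)\,p\log(1/p)+O(p)$, while~\eqref{eq:U}
is $\log d-O(p)$. The logarithm is the price of identifying the copies that went
wrong, and for a classical source no amount of interaction avoids it.
Wilde~\cite{W26} recently showed that two messages strictly outperform one on every
nontrivial qubit isotropic state. To our knowledge, the order of the loss has
remained open.

We show that the logarithm can be avoided, for every pure state and every kind of
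noise. Theorem~\ref{thm:main} states that, in all finite dimensions,
\begin{equation}
\Rtwo\big((1-p)\psi+p\sigma\big)\ge(1-p)E(\psi)-35p .
\label{eq:intro-main}
\end{equation}
The corresponding one-way bound has the binary entropy $h(p)$ in place of $35p$,
and~\eqref{eq:oneway} shows that it is tight as $d\to\infty$. The measurements that
achieve~\eqref{eq:intro-main} do not depend on the state, although the codes that
compress their outcomes do. The form of~\eqref{eq:intro-main} is optimal, since for
$0<p\le1/2$ we prove that
\begin{equation}
(1-p)\log d-35p\le\Rtwo(\rho_{d,p})\le U_{d,p}-\frac q{80}
\le(1-p)\log d-\frac p{110}.
\end{equation}
Thus the bound of~\cite{LRWW} has the correct order, uniformly in the dimension,
but it is not attained in this range. We do not determine the exact rate. The
constant $35$ is not optimized, and it improves on $h(p)$ only for very small $p$.
For qubits we obtain the much better constant $2.65$.

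The mechanism has no classical counterpart. Alice and Bob take turns making
measurements that never rule out any state, so that no single outcome is a clear
signal of noise. These measurements drive the clean and the noisy branches toward
the \emph{same} product state. The cost of a round is controlled by how different
the branches still are, and this difference decays geometrically. Meanwhile, all
the entanglement of the clean branch is converted into shared randomness.

Several ingredients come from earlier work. Sending a measurement outcome by
compression with quantum side information~\cite{DW03} and decoding it gently, so
that the state can be used again, is the method of~\cite{W26}. The weak measurement
followed by a complementary measurement used there is the two-message case of our
qubit protocols. The resulting rate is a quantum version of internal information
cost~\cite{BR14}. Limits of many infinitesimal messages~\cite{MI11} and
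iterated-logarithm trade-offs~\cite{ST13} are familiar from classical interactive
communication. Antisymmetric tensor squares are a known tool for proving that
repeated measurements purify a state~\cite{BFPP19}. Our converse starts from the
partial-transpose constraint of~\cite{SHH05,LRWW}, and Barber and
Pirandola~\cite{BP26} proved an analogous non-attainment result for the Rains bound
on distillable entanglement. The main new ingredient is the dimension-free
stability estimate in Theorem~\ref{thm:stability}.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:measure} defines a
correlation measure through alternating measurements and establishes its
properties, and Section~\ref{sec:lower} derives~\eqref{eq:intro-main} from them.
Section~\ref{sec:iso} treats isotropic states, Section~\ref{sec:channel} gives the
application to channels, and Section~\ref{sec:conclusion} lists open questions.

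\section{Notation}
\label{sec:notation}

All systems are finite dimensional, $\log$ has base two, and $\log^{(r)}$ is its
$r$-fold iterate. We write $H$ and $S$ for the Shannon and von Neumann entropies,
$h$ for the binary entropy, and $T_B$ for the partial transpose. For a nonzero
positive semi-definite operator $Y$, we set $\hat Y\coloneqq Y/\Tr Y$.

We use the model of~\cite{LRWW}. A protocol acts on $\rho^{\otimes n}$ by local
operations and finitely many classical messages with fixed alphabets. Let $|L|$ be
the product of the alphabet sizes. Alice and Bob output $M,M'\in\{1,\ldots,N\}$.
The protocol has error at most $\varepsilon$ if
\begin{equation}
\sum_{m}\sqrt{\Pr[M=M'=m]/N}\ge\sqrt{1-\varepsilon},
\label{eq:error}
\end{equation}
and its net rate is $\frac1n\log(N/|L|)$. Then $\Rtwo(\rho)$ is the largest
asymptotic net rate with vanishing error. The strong converse rate
$\Rsc(\rho)\ge\Rtwo(\rho)$ allows any fixed $\varepsilon<1$. We write
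$R^{(r)}(\rho)$ for the rate with vanishing error and at most $r$ messages.

\section{A Correlation Measure from Alternating Measurements}
\label{sec:measure}

An \emph{announcement protocol} acts on one copy of a state in $r$ rounds. In round
$t$, the sender applies an instrument with finitely many outcomes, which may depend
on the earlier outcomes. The outcome $X_t$ becomes known to both parties. With
$C_t$ denoting the system of the other party, whom we call the receiver, the
\emph{gain} of the protocol is
\begin{equation}
\sum_{t=1}^{r}I(X_t;C_t|X_1\cdots X_{t-1}).
\end{equation}

\begin{lemma}[Coding]
\label{lem:coding}
The gain of an $r$-round announcement protocol on $\rho$ is a lower bound on
$R^{(r)}(\rho)$. At any rate below the gain, the parties can also generate a common
key that is asymptotically uniform and independent of their messages.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:coding}.
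\end{proof}

We now fix one protocol. Let $g$ be a standard complex Gaussian vector in the
sender's Hilbert space, so that $\E[gg^{\dagger}]=I$, and set
\begin{equation}
F_g\coloneqq\eta I+(1-\eta)gg^{\dagger},\qquad\eta\coloneqq2^{-18}.
\end{equation}
Alice is the sender in odd rounds and Bob in even rounds. The sender applies the
instrument with Kraus operators $F_g^{1/2}$, relative to the Gaussian measure, and
announces $g$.

For an initial state $\omega$, let $\omega_t$ be the unnormalized state after
outcomes $g_1,\ldots,g_t$, and let $\omega_t^{C}$ be its marginal on $C$. From here
on, $\E$ is an average over independent Gaussian vectors, so that $\Tr\omega_t$ is
the density of the outcomes. The gain of the first $r$ rounds is
\begin{equation}
J_r(\omega)\coloneqq\sum_{t=1}^{r}\E\Big[\Tr[\omega_{t-1}]\,
S(\hat\omega_{t-1}^{C_t})-\Tr[\omega_t]\,S(\hat\omega_t^{C_t})\Big].
\label{eq:Jr}
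\end{equation}
Each summand is non-negative, and we define $J(\omega)\coloneqq\sup_rJ_r(\omega)$.

\subsection{Properties of the Measure}

\begin{proposition}[Achievability]
\label{prop:achievable}
Each $J_r$ is continuous and is a limit of gains of announcement protocols. In
particular, $J(\omega)\le\Rtwo(\omega)$.
\end{proposition}

\begin{proof}
The integrand in~\eqref{eq:Jr} is continuous in $\omega$ and the outcomes, and it
is bounded by a constant times $\prod_t(1+\Vert g_t\Vert^{2})$. This gives
continuity. Now round $g$ to a finite grid and multiply it by the inverse square
root of its second-moment matrix. This produces finitely supported vectors with
second moment $I$ that converge to $g$ in mean square. They define announcement
protocols, whose gains converge to $J_r$ by uniform integrability. Apply
Lemma~\ref{lem:coding}.
\end{proof}

The next lemma says that the outcomes reveal a bounded amount about the initial
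state, and that any two initial states are driven to the same pure marginals.

\begin{lemma}[Merging of Trajectories]
\label{lem:merging}
Let $\omega$ and $\sigma$ be bipartite states, and set
\begin{equation}
P_t\coloneqq\Tr\omega_t,\qquad Q_t\coloneqq\Tr\sigma_t,\qquad
\delta_t\coloneqq1-\Tr[\hat\omega_t^{C_t}\hat\sigma_t^{C_t}].
\end{equation}
For all $t\ge1$ and in all dimensions,
\begin{align}
\E\big[Q_t^{3/2}P_t^{-1/2}\big]&\le(3\pi/4)^{2},\label{eq:renyi}\\
\E[Q_t\delta_t]&\le3\cdot16^{-\lfloor t/2\rfloor}.\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:merging}.
\end{proof}

\begin{proposition}[Pure States]
\label{prop:pure}
If $\psi$ is pure, then $J(\psi)$ equals the entanglement entropy $E(\psi)$.
\end{proposition}

\begin{proof}
Every $\hat\psi_t$ is pure, so its two marginals have equal entropy. Hence
\eqref{eq:Jr} telescopes to $E(\psi)-\E[\Tr[\psi_r]E(\hat\psi_r)]$. By
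\eqref{eq:decay} with $\omega=\sigma=\psi$, the purity of the receiver's marginal
tends to one in probability. The dimension is finite, so the subtracted term tends
to zero.
\end{proof}

To use~\eqref{eq:decay}, we need a bound on differences of logarithms that does not
involve small eigenvalues.

\begin{lemma}[Logarithm Bound]
\label{lem:log}
Let $\alpha$ and $\beta$ be positive definite states with $\alpha\le\kappa\beta$.
Let $\tau$ be a state, and set $\delta\coloneqq1-\Tr[\tau\beta]$. Then
\begin{equation}
\Tr[\tau(\log\alpha-\log\beta)]\le\delta\log(e\kappa/\delta).
\end{equation}
\end{lemma}

\begin{proof}
The integrand in
\begin{equation}
\ln(\kappa\beta)-\ln\alpha=\int_0^\infty
\big[(\alpha+x)^{-1}-(\kappa\beta+x)^{-1}\big]\,dx
\end{equation}
is positive semi-definite. Keeping only the part $x\ge s$, for any $s>0$, gives
\begin{equation}
\ln\alpha-\ln\beta\le\ln(\alpha+s)-\ln(\beta+s/\kappa)
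\le sI+\ln(\kappa/s)\,(I-\beta).
\end{equation}
The last step uses $\alpha\le I$ and the convexity of
$x\mapsto-\ln(x+s/\kappa)$ on $[0,1]$. Take the expectation in $\tau$ and let
$s\to\delta$.
\end{proof}

\section{Lower Bounds on the Distillable Randomness}
\label{sec:lower}

\begin{theorem}[Stability under Noise]
\label{thm:stability}
For all bipartite states $\omega$ and $\sigma$, all $p\in[0,1]$, and all $r$,
\begin{equation}
J_r\big((1-p)\omega+p\sigma\big)\ge(1-p)J_r(\omega)-35p.
\end{equation}
\end{theorem}

\begin{proof}
By continuity we may assume that $\omega$ is positive definite. Set
$\rho\coloneqq(1-p)\omega+p\sigma$.

Consider first a single round, applied to normalized states that satisfy
$\rho=w\omega+w'\sigma$ with $w+w'=1$. Let $\rho_g^C$, $\omega_g^C$, and
$\sigma_g^C$ be the receiver's unnormalized states after outcome $g$. They average
to $\rho^C$, $\omega^C$, and $\sigma^C$. Call their traces $R_g$, $P_g$, and $Q_g$.
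The gain of the round is
\begin{equation}
G(\rho)=\E\Tr[\rho_g^C\log\rho_g^C]-\Tr[\rho^C\log\rho^C]-\E[R_g\log R_g].
\label{eq:one-round}
\end{equation}
Data processing of the relative entropy, applied to discarding $g$, gives
\begin{equation}
\E\Tr[\rho_g^C(\log\rho_g^C-\log\omega_g^C)]\ge\Tr[\rho^C(\log\rho^C-\log\omega^C)].
\end{equation}
So the first two terms of~\eqref{eq:one-round} sum to at least
$\E\Tr[\rho_g^C(\log\omega_g^C-\log\omega^C)]$, which is linear in $\rho$. Also,
$R_g\log R_g\le wP_g\log P_g+w'Q_g\log Q_g$. Therefore
\begin{equation}
G(\rho)\ge wG(\omega)-w'\,\E\!\left[Q_g\log\frac{Q_g}{P_g}
+Q_g\Tr\big[\hat\sigma_g^C(\log\omega^C-\log\hat\omega_g^C)\big]\right].
\label{eq:tangent}
\end{equation}

We apply~\eqref{eq:tangent} in round $t$ to the states conditioned on the earlier
outcomes, multiply by $\Tr\rho_{t-1}$, average, and sum over $t$. The weights $w$
and $w'$ become $(1-p)P_{t-1}$ and $pQ_{t-1}$, in the notation of
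Lemma~\ref{lem:merging}. The likelihood ratios telescope, and we obtain
\begin{equation}
J_r(\rho)\ge(1-p)J_r(\omega)-p\,\E\!\left[Q_r\log\frac{Q_r}{P_r}\right]
-p\sum_{t=1}^{r}\ell_t,
\label{eq:summed}
\end{equation}
where
\begin{equation}
\ell_t\coloneqq\E\Big[Q_t\Tr\big[\hat\sigma_t^{C_t}
(\log\hat\omega_{t-1}^{C_t}-\log\hat\omega_t^{C_t})\big]\Big].
\end{equation}
By Jensen's inequality and~\eqref{eq:renyi},
\begin{equation}
\E\!\left[Q_r\log\frac{Q_r}{P_r}\right]\le2\log\E\big[Q_r^{3/2}P_r^{-1/2}\big]
\le4\log\frac{3\pi}{4}<4.95.
\label{eq:external}
\end{equation}

It remains to bound $\ell_t$. Since $F_g\ge\eta I$, we have
$\hat\omega_{t-1}^{C_t}\le\kappa_t\hat\omega_t^{C_t}$ with
$\kappa_t\coloneqq P_t/(\eta P_{t-1})$. For any states $\alpha$ and $\beta$ of the
sender, the Gaussian fourth moments give
\begin{equation}
\E\big[\Tr[F_g\alpha]\Tr[F_g\beta]\big]=1+(1-\eta)^2\Tr[\alpha\beta]\le2 .
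\end{equation}
Hence $\E[Q_t\kappa_t]\le2/\eta=2^{19}$. Lemma~\ref{lem:log} and the joint
concavity of $(\delta,\kappa)\mapsto\delta\log(e\kappa/\delta)$ now yield
\begin{equation}
\ell_t\le\bar\delta_t\log\big(2^{19}e/\bar\delta_t\big),\qquad
\bar\delta_t\coloneqq\E[Q_t\delta_t].
\end{equation}
This bound increases with $\bar\delta_t$ on $[0,1]$, and $\log(2^{19}e)<20.45$. We
use $\bar\delta_1\le1$ for the first round and~\eqref{eq:decay} for the others:
\begin{equation}
\sum_{t\ge1}\ell_t\le20.45+2\sum_{k\ge1}3\cdot16^{-k}(20.45-\log3+4k)<29.75.
\label{eq:internal}
\end{equation}
Inserting~\eqref{eq:external} and~\eqref{eq:internal} into~\eqref{eq:summed}
completes the proof.
\end{proof}

\begin{theorem}
\label{thm:main}
For every pure state $\psi_{AB}$, every state $\sigma_{AB}$, and every $p\in[0,1]$,
\begin{equation}
\Rtwo\big((1-p)\psi+p\sigma\big)\ge(1-p)E(\psi)-35p.
\end{equation}
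\end{theorem}

\begin{proof}
Let $r\to\infty$ in Theorem~\ref{thm:stability}, and apply
Propositions~\ref{prop:achievable} and~\ref{prop:pure}.
\end{proof}

\begin{corollary}
\label{cor:lipschitz}
Fix $\psi$ and $\sigma$ such that the support of $\sigma_A$ is contained in that of
$\psi_A$. As $p\to0$, both $\Rtwo$ and $\Rsc$ of $\rho=(1-p)\psi+p\sigma$ equal
$E(\psi)+O(p)$.
\end{corollary}

\begin{proof}
By~\cite[Proposition~5 and Theorem~11]{LRWW}, a protocol with error $\varepsilon$
satisfies $\log(N/|L|)\le\log D-2\log(1-\varepsilon)$ if Alice's input has
dimension $D$. Projecting $A^n$ onto its typical subspace changes the error by
$o(1)$, so $\Rsc(\rho)\le S(\rho_A)$. The support condition gives
$S(\rho_A)=E(\psi)+O(p)$. Theorem~\ref{thm:main} gives the lower bound.
\end{proof}

\section{Isotropic States}
\label{sec:iso}

For qubits, we get a better protocol if Alice gradually measures the Pauli operator
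$Z$ while Bob gradually measures $X$. Let
\begin{equation}
\phi(u)\coloneqq h\!\left(\frac{1-\sqrt{1-u}}{2}\right)
\end{equation}
be the entropy of a qubit state with determinant $u/4$.

\begin{theorem}[Qubits]
\label{thm:qubit}
Let $0<p\le1$ and $\nu\coloneqq p(2-p)$. Then
\begin{equation}
\Rtwo(\rho_{2,p})\ge1-\nu\int_0^1\phi'\big(x^2+\nu x(1-x)\big)\,dx
\ge1-\frac{2\mathsf G}{\ln2}\,p,
\label{eq:qubit}
\end{equation}
where $\mathsf G=0.9159\ldots$ is Catalan's constant. Moreover, for each fixed
$r\ge1$, as $p\to0$,
\begin{equation}
R^{(r)}(\rho_{2,p})\ge1-\frac p2\log^{(r)}\frac1p-O(p).
\label{eq:rounds}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:qubit}.
\end{proof}

We turn to upper bounds. For complex $z$, define
\begin{equation}
Y(z)\coloneqq(1-q)\Phi+qz\,\frac{I-\Phi}{d^2-1},
\end{equation}
so that $Y(1)=\rho_{d,p}$. Twirling reduces the semi-definite program
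of~\cite{LRWW} to isotropic operators. For $q\le1-1/d$ its optimizer is $Y(d+1)/d$,
which gives~\eqref{eq:U}. We improve on this value by using $Y(z)$ for all $z$ on a
circle around $d+1$.

\begin{theorem}[Strong Converse]
\label{thm:converse}
For $d\ge2$ and $0<p\le1/2$, we have $\Rsc(\rho_{d,p})\le U_{d,p}-q/80$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\begin{corollary}
\label{cor:iso}
For $d\ge2$ and $0<p\le1/2$,
\begin{equation}
(1-p)\log d-35p\le\Rtwo(\rho_{d,p})\le\Rsc(\rho_{d,p})\le(1-p)\log d-\frac p{110},
\label{eq:iso}
\end{equation}
and $p/110\le U_{d,p}-\Rtwo(\rho_{d,p})\le35p$. For $d=2$,
\begin{equation}
1-2.65p\le\Rtwo(\rho_{2,p})\le\Rsc(\rho_{2,p})\le1-1.19p.
\label{eq:iso2}
\end{equation}
\end{corollary}

\begin{proof}
The inequalities $\log(1+1/d)\ge1/d\ge d^{-2}\log(d+1)$ imply that
$q\log(d+1)\ge p\log d$, and so $U_{d,p}\le(1-p)\log d$. Also $q\ge3p/4$, with
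equality for $d=2$. Now combine Theorems~\ref{thm:main}, \ref{thm:qubit},
and~\ref{thm:converse}.
\end{proof}

In particular, the ratio of the true loss $\log d-\Rtwo(\rho_{d,p})$ to the loss
$\log d-U_{d,p}$ in the bound of~\cite{LRWW} lies between $1$ and $1+35/\log d$. It
therefore tends to one as $d\to\infty$, uniformly in $0<p\le1/2$.

\section{Two-Way Assisted Classical Capacity}
\label{sec:channel}

Bennett, Devetak, Shor, and Smolin~\cite{BDSS06} defined $C_2(\mathcal N)$ as the
classical capacity of a channel $\mathcal N$ assisted by a two-way classical
conversation which, taken as a whole, is independent of the message. We take the
conversation to be finite for each code. For classical channels this assistance
does not help. For the depolarizing channel $\mathcal D_{d,p}$, whose normalized
Choi state is $\rho_{d,p}$ and whose unassisted capacity
is~\eqref{eq:oneway}~\cite{King03}, it changes the order of the loss.

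\begin{corollary}
For every channel $\mathcal M$ on a $d$-dimensional system and every $p\in[0,1]$,
\begin{equation}
C_2\big((1-p)\operatorname{id}+p\mathcal M\big)\ge(1-p)\log d-35p.
\end{equation}
For $0<p\le1/2$, the bounds~\eqref{eq:iso} and~\eqref{eq:iso2} also hold for
$C_2(\mathcal D_{d,p})$ and $C_2(\mathcal D_{2,p})$, respectively.
\end{corollary}

\begin{proof}
Alice sends halves of $\Phi$ through the channel. Our lower bounds all come from
gains of announcement protocols, so Lemma~\ref{lem:coding} gives a key at these
rates. Alice knows the law of her key given the messages. By changing the key with
vanishing probability, she can make it exactly uniform given them. She then uses it
as a one-time pad.

For the converse, replace each of $n$ uses of $\mathcal D_{d,p}$ by teleportation
through $\rho_{d,p}$~\cite{BDSW96}. After Bob's correction, the teleportation
outcomes are independent of everything else. A code of rate $R$ thus becomes an
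LOCC protocol on $\rho_{d,p}^{\otimes n}$ whose transcript is independent of the
uniform message $M$, which Bob can decode. Regard it as an announcement protocol,
and add a last round in which Alice announces $M$. By Fano's inequality this round
gains at least $nR-o(n)$, and the other rounds have non-negative gain.
Lemma~\ref{lem:coding} gives $R\le\Rtwo(\rho_{d,p})$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that mixing a pure state with arbitrary noise of weight $p$ reduces
its two-way distillable randomness by at most $pE(\psi)+35p$, in any finite
dimension. For isotropic states with $p\le1/2$, this determines the rate up to a
constant factor in the term linear in $p$.

Several questions remain. The exact low-noise constant is unknown even for qubits,
where it lies between $1.19$ and $2.65$. The number of messages in our protocols
grows as $p\to0$, and we do not know whether a fixed number can achieve a loss of
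$O(p)$, or whether~\eqref{eq:rounds} is optimal for $r\ge2$. It would also be
interesting to find out whether the logarithm can be removed for three or more
parties.

\begin{thebibliography}{99}
\bibitem{AC98} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information
theory and cryptography. Part II: CR capacity,'' \emph{IEEE Trans. Inf. Theory},
vol.~44, pp.~225--240, 1998.
\bibitem{DW04} I.~Devetak and A.~Winter, ``Distilling common randomness from
bipartite quantum states,'' \emph{IEEE Trans. Inf. Theory}, vol.~50,
pp.~3183--3196, 2004.
\bibitem{LRWW} L.~Lami, B.~Regula, X.~Wang, and M.~M. Wilde, ``Upper bounds on the
distillable randomness of bipartite quantum states,'' arXiv:2212.09073, 2022.
\bibitem{King03} C.~King, ``The capacity of the quantum depolarizing channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~49, pp.~221--229, 2003.
\bibitem{SHH05} B.~Synak, K.~Horodecki, and M.~Horodecki, ``Bounds on localisable
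information via semidefinite programming,'' arXiv:quant-ph/0405149, 2004.
\bibitem{W26} M.~M. Wilde, ``Entanglement-of-formation potentials for
feedback-assisted classical communication and randomness distillation,''
arXiv:2610.04831, 2026.
\bibitem{DW03} I.~Devetak and A.~Winter, ``Classical data compression with quantum
side information,'' \emph{Phys. Rev. A}, vol.~68, 042301, 2003.
\bibitem{BR14} M.~Braverman and A.~Rao, ``Information equals amortized
communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~6058--6069, 2014.
\bibitem{MI11} N.~Ma and P.~Ishwar, ``Some results on distributed source coding for
interactive function computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~57,
pp.~6180--6195, 2011.
\bibitem{ST13} M.~Sa\u{g}lam and G.~Tardos, ``On the communication complexity of
sparse set disjointness and exists-equal problems,'' in \emph{Proc. FOCS}, 2013.
\bibitem{BFPP19} T.~Benoist, M.~Fraas, Y.~Pautrat, and C.~Pellegrini, ``Invariant
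measure for quantum trajectories,'' \emph{Probab. Theory Relat. Fields}, vol.~174,
pp.~307--334, 2019.
\bibitem{BP26} M.~Barber and S.~Pirandola, ``When does a noisy Bell pair attain the
Rains bound?'' arXiv:2611.33317, 2026.
\bibitem{BDSS06} C.~H. Bennett, I.~Devetak, P.~W. Shor, and J.~A. Smolin,
``Inequalities and separations among assisted capacities of quantum channels,''
\emph{Phys. Rev. Lett.}, vol.~96, 150502, 2006.
\bibitem{BDSW96} C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters,
``Mixed-state entanglement and quantum error correction,'' \emph{Phys. Rev. A},
vol.~54, pp.~3824--3851, 1996.
\bibitem{Win99} A.~Winter, ``Coding theorem and strong converse for quantum
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, pp.~2481--2485, 1999.
\bibitem{BBCM95} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer,
``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
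pp.~1915--1923, 1995.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:coding} (Coding)}
\label{app:coding}

We iterate the argument of~\cite[Section~12]{W26}. It rests on the following theorem
of~\cite{DW03}. Given $n$ copies of a classical--quantum state on $XC$ and any
$\delta>0$, there is an encoding of $X^n$ into $n(H(X|C)+\delta)$ bits from which a
measurement on $C^n$ recovers $X^n$, with error tending to zero as $n\to\infty$.

Run the announcement protocol on $n$ copies in parallel. In round $t$, apply this
theorem with $X=X_t$ and with side information $C_tX_{<t}$, where
$X_{<t}\coloneqq X_1\cdots X_{t-1}$. The decoder succeeds with probability
$1-o(1)$. By the gentle measurement lemma~\cite{Win99}, the state of all systems
after decoding is within $o(1)$ in trace norm of the state in which the receiver is
simply handed $X_t^n$. Since $r$ is fixed, these errors sum to $o(1)$.

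Up to an error $o(1)$, both parties therefore end up with $n$ independent samples
of $(X_1,\ldots,X_r)$. They have exchanged $r$ messages of total length
$n\sum_t(H(X_t|C_tX_{<t})+\delta)$. A fixed function of the samples gives
$n(H(X_1\cdots X_r)-\delta)$ nearly uniform bits. By the chain rule, the net rate is
the gain minus $(r+1)\delta$.

For the key, the parties instead apply privacy amplification~\cite{BBCM95} to the
samples. Conditioning on the messages reduces their smooth min-entropy by at most
the total message length, up to $o(n)$, so the same rate is achieved.

\section{Proof of Lemma~\ref{lem:merging} (Merging of Trajectories)}
\label{app:merging}

We first show that, for nonzero positive semi-definite $Y$ and $Z$ and a standard
complex Gaussian vector $g$,
\begin{equation}
\E\big[(g^\dagger Yg)^{3/2}(g^\dagger Zg)^{-1/2}\big]
\le\frac{3\pi}4(\Tr Y)^{3/2}(\Tr Z)^{-1/2}.
\label{eq:gauss}
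\end{equation}
By homogeneity, take both traces to be one. The left side is convex in $Y$ and in
$Z$, so it suffices to consider rank-one projections. It then equals
$\E[|\zeta_1|^3|\zeta_2|^{-1}]$, where $\zeta_2$ and $\zeta'$ are independent
standard complex Gaussians and $\zeta_1=c\zeta_2+\sqrt{1-|c|^2}\,\zeta'$. The
conditional expectation of $|\zeta_1|^3$ given $\zeta_2$ is a convex,
rotation-invariant function of $\zeta_2$. It is therefore non-decreasing in
$|\zeta_2|$, while $|\zeta_2|^{-1}$ is decreasing. Chebyshev's association
inequality gives
\begin{equation}
\E\big[|\zeta_1|^3|\zeta_2|^{-1}\big]\le\E|\zeta_1|^3\,\E|\zeta_2|^{-1}
=\Gamma(5/2)\Gamma(1/2)=\frac{3\pi}4 .
\end{equation}

To prove~\eqref{eq:renyi}, let $V_A$ and $V_B$ be the products of the Kraus
operators that Alice and Bob apply in the first $t$ rounds. Take two further
independent Gaussian vectors $g$ and $g'$, and set $u\coloneqq V_A^\dagger g$ and
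$v\coloneqq V_B^\dagger g'$. Then $P_t$ and $Q_t$ are the conditional expectations,
given $g_1,\ldots,g_t$, of
\begin{equation}
P(u,v)\coloneqq(u\otimes v)^\dagger\omega(u\otimes v),\qquad
Q(u,v)\coloneqq(u\otimes v)^\dagger\sigma(u\otimes v).
\end{equation}
The function $(Q,P)\mapsto Q^{3/2}P^{-1/2}$ is jointly convex, so the left side
of~\eqref{eq:renyi} is at most $\E[Q(u,v)^{3/2}P(u,v)^{-1/2}]$.

Under $\E$, the vectors $u$ and $v$ are independent. Each has second moment $I$,
and each has a unitarily invariant law because $F_{Ug}=UF_gU^\dagger$. The
integrand is $\Vert u\Vert^2\Vert v\Vert^2$ times a function of the two directions.
Its expectation is therefore unchanged if we replace $u$ and $v$ by standard
Gaussian vectors. Applying~\eqref{eq:gauss} first to $v$ and then to $u$
gives~\eqref{eq:renyi}.

To prove~\eqref{eq:decay}, suppose that the receiver in round $t$ is Bob; the other
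case is symmetric. He has measured $k=\lfloor t/2\rfloor$ times, and the sender has
measured $k'\le k+1$ times. On two copies of $AB$, let $W_A$ and $W_B$ swap the
copies of $A$ and of $B$. Then
\begin{equation}
P_tQ_t\delta_t=\Tr[(I-W_B)(\omega_t\otimes\sigma_t)].
\end{equation}
With $\theta\coloneqq(1-\eta)^2$, the Gaussian fourth moments give
$\E[F_g\otimes F_g]=I+\theta W$, where $W$ is the sender's swap. Both swaps commute
with $F_g^{1/2}\otimes F_g^{1/2}$. Averaging over the rounds one at a time, we find
\begin{align}
\E[P_tQ_t\delta_t]
&=\Tr\big[(I-W_B)(I+\theta W_B)^k(I+\theta W_A)^{k'}(\omega\otimes\sigma)\big]\\
&\le(1-\theta)^k(1+\theta)^{k+1}\big(1-\Tr[\omega^B\sigma^B]\big)
\le2(4\eta)^k=2\cdot16^{-4k}.
\end{align}
Here we used $1-\theta^2\le4\eta$. Finally, $\delta_t\le\delta_t^{1/4}$ and
H\"older's inequality give
\begin{equation}
\E[Q_t\delta_t]\le\big(\E[P_tQ_t\delta_t]\big)^{1/4}
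\big(\E[Q_t^{3/2}P_t^{-1/2}]\big)^{1/2}
\le2^{1/4}\,\frac{3\pi}4\,16^{-k}<3\cdot16^{-k}.
\end{equation}

\section{Proof of Theorem~\ref{thm:qubit} (Qubits)}
\label{app:qubit}

Fix $1=x_{-1}=x_0>x_1>\cdots>x_r=0$. Alice uses Kraus operators that are functions
of $Z$, so her accumulated effect is proportional to $I+aZ$ for some real $a$. Bob
uses functions of $X$, with accumulated effect proportional to $I+bX$. Call $1-a^2$
and $1-b^2$ their parameters. In round $t$, the sender lowers his or her parameter
from $x_{t-2}$ to $x_t$. For Alice, with $a'\coloneqq\sqrt{1-x_t}$, this is the
two-outcome instrument corresponding to
\begin{equation}
I+aZ=\sum_{\pm}\frac12\Big(1\pm\frac a{a'}\Big)(I\pm a'Z),
\end{equation}
and Bob's instrument is analogous.

Given the outcomes, Bob's normalized state is
\begin{equation}
\tfrac12(I+bX)^{1/2}\big(I+(1-p)aZ\big)(I+bX)^{1/2}.
\end{equation}
Its determinant is $(1-b^2)(1-(1-p)^2a^2)/4$, and Alice's state has the symmetric
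form. So a party with parameter $x$, facing a party with parameter $y$, has entropy
\begin{equation}
s(x,y)\coloneqq\phi\big(xy+\nu x(1-y)\big).
\end{equation}
Round $t$ gains $s(x_{t-1},x_{t-2})-s(x_{t-1},x_t)$. Since $s(1,1)=1$ and
$s(0,y)=0$, the total gain is $1-\sum_{t=1}^r\Delta_t$, where
\begin{equation}
\Delta_t\coloneqq s(x_{t-1},x_t)-s(x_t,x_{t-1}).
\end{equation}

The derivative
\begin{equation}
\phi'(u)=\frac{\operatorname{artanh}\sqrt{1-u}}{2\ln2\,\sqrt{1-u}}
\end{equation}
is positive and decreasing, and it equals $\frac14\log(1/u)+O(1)$ on $(0,1]$. The
two arguments of $\phi$ in $\Delta_t$ differ by $\nu(x_{t-1}-x_t)$, and the smaller
one is at least $x_t^2+\nu x_t(1-x_t)$. Hence
\begin{equation}
\Delta_t\le\nu(x_{t-1}-x_t)\,\phi'\big(x_t^2+\nu x_t(1-x_t)\big)\quad(t<r),
\qquad\Delta_r=\phi(\nu x_{r-1}).
\label{eq:Delta}
\end{equation}

Take $x_t=1-t/r$. The integrand in~\eqref{eq:qubit} is decreasing, so the terms
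with $t<r$ sum to at most $\nu$ times the integral. Also $\Delta_r\to0$ as
$r\to\infty$. Lemma~\ref{lem:coding} gives the first inequality
in~\eqref{eq:qubit}. The second follows from $\nu\le2p$ and the substitution
$x=\cos\vartheta$:
\begin{equation}
\int_0^1\phi'(x^2)\,dx=\frac1{2\ln2}\int_0^{\pi/2}
\operatorname{artanh}(\sin\vartheta)\,d\vartheta=\frac{\mathsf G}{\ln2}.
\end{equation}

For $r=1$, the bound~\eqref{eq:rounds} is~\eqref{eq:oneway}. For $r\ge2$ and small
$p$, take $x_t=1/\log^{(r-t)}(1/p)$ for $1\le t<r$. The smaller argument in
$\Delta_1$ equals $x_1$, so
$\Delta_1\le2p\,\phi'(x_1)=\frac p2\log^{(r)}(1/p)+O(p)$. For $2\le t<r$, we have
$x_{t-1}\log(1/x_t)=1$, so~\eqref{eq:Delta} gives $\Delta_t=O(p)$. Finally,
$\Delta_r=\phi(\nu/\log(1/p))=O(p)$.

\section{Proof of Theorem~\ref{thm:converse} (Strong Converse)}
\label{app:converse}

Fix $\varepsilon<1$ and a protocol on $\rho_{d,p}^{\otimes n}$ with error
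$\varepsilon$ and net rate $R$. Below, $o(1)$ denotes terms that vanish as
$n\to\infty$ and depend only on $n$, $\varepsilon$, $d$, and $p$.

We first turn the protocol into a test. Let $Q(m)$ be the probability that $M=M'=m$
when the input is maximally mixed. This input is a product state, so
$Q(m)=\sum_l\alpha_l(m)\beta_l(m)$, where $l$ runs over transcripts. Here
$\alpha_l(m)$ is the probability that Alice sends her messages in $l$ and outputs
$m$ when she is fed Bob's messages in $l$, and $\beta_l(m)$ is defined likewise.
The sum $\sum_{l,m}\alpha_l(m)$ is the number of possible strings of Bob's messages,
and symmetrically for $\beta$. The Cauchy--Schwarz inequality gives, as
in~\cite[Proposition~7 and Lemma~9]{LRWW},
\begin{equation}
\sum_m\sqrt{Q(m)}\le\sum_m\sqrt{\textstyle\sum_l\alpha_l(m)}
\sqrt{\textstyle\sum_l\beta_l(m)}\le\sqrt{|L|}.
\end{equation}

Set $\Lambda\coloneqq4/(1-\varepsilon)$, and call $m$ good if
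$Q(m)\le\Lambda^2|L|/N^2$. At most $N/\Lambda$ values are not good. Let $\Theta$ be
the measurement operator of the event that $M=M'$ and this value is good. It comes
from an LOCC measurement, so $0\le\Theta\le I$ and $T_B(\Theta)\ge0$. Splitting the
sum in~\eqref{eq:error} into good and other values gives
$\sqrt{1-\varepsilon}\le\sqrt{\Tr[\Theta\rho_{d,p}^{\otimes n}]}+\Lambda^{-1/2}$.
Thus
\begin{equation}
\Tr[\Theta\rho_{d,p}^{\otimes n}]\ge\frac{1-\varepsilon}4,\qquad
\Tr\Theta\le\Lambda^2d^{2n}2^{-nR}.
\label{eq:test}
\end{equation}

Now consider the polynomial
\begin{equation}
f(z)\coloneqq\Tr[\Theta Y(z)^{\otimes n}]
=\sum_{j=0}^n\binom nj(1-q)^{n-j}q^j\,\theta_jz^j,
\end{equation}
where $\theta_j\in[0,1]$. The function
\begin{equation}
v(w)\coloneqq\frac1n\log\big|f((d+1)w)\big|-q\log|(d+1)w|
\end{equation}
is subharmonic for $w\ne0$. Set $\Delta\coloneqq U_{d,p}-R$ and
$u(w)\coloneqq\log|1-q+qw|-q\log|w|$. We bound $v$ in three ways.

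\emph{At $w=1$.} By~\eqref{eq:test} and Chebyshev's inequality for the binomial
distribution, the terms with $j\ge nq-O(\sqrt n)$ contribute at least
$(1-\varepsilon)/8$ to $f(1)$. Therefore
\begin{equation}
v(1)\ge-o(1).
\label{eq:v1}
\end{equation}

\emph{On the disc $|w-1|\le2/3$.} The operator $T_B(Y((d+1)w))$ is a scalar on the
symmetric subspace and on the antisymmetric subspace. The two scalars are
\begin{equation}
\frac1d(1-q+qw)\qquad\text{and}\qquad-\frac1d\Big(1-q-\frac{d+1}{d-1}\,qw\Big).
\end{equation}
The first has the larger modulus whenever
$q|w|^2\le(1-q)(d-1)\operatorname{Re}w$. This condition holds on the disc, because
there $|w|^2\le\frac53\operatorname{Re}w$, and $p\le1/2$ implies
$(1-q)(d-1)/q\ge5/3$. Since $T_B(\Theta)\ge0$, we have
$|f(z)|\le\Tr[\Theta]\,\Vert T_B(Y(z))\Vert_\infty^n$. With~\eqref{eq:test}, this
gives
\begin{equation}
v(w)\le\Delta+u(w)+o(1)\qquad\text{for }|w-1|\le2/3.
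\label{eq:v2}
\end{equation}
As $u(1)=0$, the bounds~\eqref{eq:v1} and~\eqref{eq:v2} already show that
$\Delta\ge-o(1)$.

\emph{On the annulus $1/(d+1)\le|w|\le1$.} The coefficients of $f$ are
non-negative, so $v(w)\le v(|w|)$. On the inner circle this gives
$v\le\frac1n\log f(1)\le0$, and on the outer circle it gives
$v\le v(1)\le\Delta+o(1)$. By the maximum principle and $\Delta\ge-o(1)$,
\begin{equation}
v(w)\le\Delta+o(1)\qquad\text{for }1/(d+1)\le|w|\le1.
\label{eq:v3}
\end{equation}

We now average over the circle $w=1-\frac23e^{i\vartheta}$. On the arc
$|\vartheta|\le\pi/12$, which is one twelfth of the circle, we have
$1/3\le|w|\le2/5$. So this arc lies in the annulus. Since $q\le1/2$, concavity of
the logarithm gives $|1-q+qw|\ge1-\frac23q\ge(4/9)^q$. Hence
$u\ge q\log(10/9)$ on the arc. The function $u$ is harmonic on a neighborhood of
the disc, so its mean over the circle is $u(1)=0$. Using~\eqref{eq:v3} on the arc,
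\eqref{eq:v2} elsewhere, and the subharmonicity of $v$, we obtain
\begin{equation}
-o(1)\le v(1)\le\frac1{2\pi}\int_{-\pi}^{\pi}
v\big(1-\tfrac23e^{i\vartheta}\big)\,d\vartheta
\le\Delta-\frac q{12}\log\frac{10}9+o(1).
\end{equation}
Since $\frac1{12}\log\frac{10}9>\frac1{80}$, it follows that
$R\le U_{d,p}-q/80+o(1)$ for every fixed $\varepsilon<1$. This is the claimed bound
on $\Rsc(\rho_{d,p})$.

\end{document}
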